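# Optimality Conditions from Partial Subdifferentials in Convex Multiobjective GSIPs: A Sharp Dimension Threshold Under the Cottle Qualification

Claude

*Autonomous unpublished manuscript*

**Abstract:** Kanzi and Niknam gave multiplier rules for convex multiobjective generalized semi-infinite problems in terms of the partial subdifferentials of the constraints. We determine how far such rules can be improved. Under the Cottle constraint qualification, we give a hierarchy of necessary conditions that exhausts the information in these subdifferentials. Under the same qualification, a strongest necessary condition expressible by one first-order sentence over the reals exists if and only if there are at most two decision variables. With six decision variables, deciding whether given subdifferentials are compatible with optimality is NP-hard, even for piecewise affine data and the constant index set $[-1,1]$.

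**Keywords:** Generalized Semi-Infinite Optimization, Multiobjective Optimization, Partial Subdifferential, Necessary Condition, Lower Bound.

**2020 Mathematics Subject Classification:** 90C34; 90C46; 90C29; 90C60.

## 1 Introduction

A multiobjective semi-infinite problem has several objectives and infinitely many constraints; see [4] for the convex theory. In a *multiobjective generalized semi-infinite program* (MGSIP), the index set of the constraints also moves with the decision variable. We study

$$(P):\quad \min_{x\in S}\ \big(f_1(x),\dots,f_p(x)\big),$$

where

$$S:=\{x\in\mathbb R^n\mid g(x,y)\ge0,\ \forall y\in Y(x)\},\qquad Y(x):=\{y\in\mathbb R^m\mid h_t(x,y)\le0,\ \forall t\in T\}.$$

All functions are finite and jointly convex, and $T$ is a nonempty finite set. The mapping $Y$ is uniformly bounded, that is, upper semicontinuous with compact, possibly empty, values. A point $\hat x\in S$ is *weakly efficient* if no $x\in S$ satisfies $f_i(x)<f_i(\hat x)$ for all $i$.

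For smooth data, a Fritz–John (FJ) condition is due to Jongen, Rückmann and Stein [7]. Stein [13] strengthened it for convex lower-level problems, and several objectives are treated in [15]. Nondifferentiable convex data are considered in [8, 9, 12]. Recently, Kanzi and Niknam [10] obtained FJ, Karush–Kuhn–Tucker (KKT) and strong KKT conditions for $(P)$, using a "perfect property" and Cottle-type qualifications.

The conditions of [10] involve the *partial* subdifferentials of $g$ and $h_t$. Unlike partial gradients, these do not determine the joint subdifferential. The closest work known to us on this loss of information is by An and Yen [1, Theorems 8 and 9, Example 3]. They compute the subdifferential of a convex marginal function from joint subdifferentials, and show that an upper estimate by partial subdifferentials can be strict. Their example concerns one particular formula. We ask for the best necessary condition that *any* formula in the partial subdifferentials can give.

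We introduce necessary conditions $(R_1),(R_2),\dots$, of which the first already yields the conclusions of [10], and prove the following.

- Under the Cottle constraint qualification, the whole sequence holds exactly when the given subdifferentials occur at a weakly efficient solution of some problem (Theorem 3.6).
- Under this qualification, $(R_n)$ is the strongest condition if $n\le2$ (Corollary 3.7). If $n\ge3$, every necessary condition given by a first-order sentence is strictly improved by adding some $(R_N)$ (Theorem 4.3).
- For $n=6$, deciding the whole sequence is NP-hard, even for piecewise affine problems with a constant index set that satisfy the qualifications and the perfect property of [10] (Theorem 4.4).

Section 2 collects the tools. Section 3 introduces the hierarchy and proves that it is exact. Section 4 contains the lower bounds and a closing example.

## 2 Preliminaries

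We use standard convex analysis [6, 11]. The Euclidean norm is $|\cdot|$, the relative interior is $ri$, and $\pi_C$ is the nearest-point projection onto a closed convex set $C$.

A *coupling* of compact convex sets $A\subseteq\mathbb R^n$ and $B\subseteq\mathbb R^m$ is a compact convex subset of $A\times B$ that projects onto both factors. If $\psi:\mathbb R^n\times\mathbb R^m\to\mathbb R$ is convex, then $\partial\psi(x,y)$ is a coupling of $\partial_x\psi(x,y)$ and $\partial_y\psi(x,y)$, by [11, Theorem 23.9].

We also use the *maximum rule* [6, Section VI.4]. For a maximum of finitely many convex functions, or of a compact family of affine functions, the subdifferential is the convex hull of the subgradients of the active members.

A *first-order sentence* is a finite formula without free variables. It is built from polynomial inequalities with real coefficients and memberships in named sets, using Boolean operations and quantifiers over $\mathbb R$. When the named sets are finite, their *active domain* is the set of all coordinates of their points. The next result comes from database theory, where it is a standard tool for proving inexpressibility.

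**Theorem 2.1** (Benedikt and Libkin [2])**.** *For each first-order sentence there is another one, with all quantifiers restricted to the active domain, that is equivalent to it whenever the named sets are finite and not all empty.*

Real coefficients are covered by treating them as named one-point sets.

## 3 Necessary Conditions

Fix the format $(n,m,p,|T|)$, and put $h_0:=g$ and $T^*:=\{0\}\cup T$. For $\hat x\in S$, the function $\max_{t\in T^*}h_t(\hat x,\cdot)$ is nonnegative. Its zero set is the compact convex set

$$Y_0:=\{y\in Y(\hat x)\mid g(\hat x,y)=0\}.$$

For $y\in Y_0$, let

$$J(y):=\{t\in T^*\mid h_t(\hat x,y)=0\},\qquad A_t(y):=\partial_xh_t(\hat x,y),\qquad B_t(y):=\partial_yh_t(\hat x,y).$$

Let $F(y)$ be the set of probability vectors $\beta$ on $J(y)$ with $0\in\sum_t\beta_tB_t(y)$. It is nonempty by the maximum rule. Following [10], set

$$\Omega:=\bigcup_{y\in Y_0}\ \bigcup_{\beta\in F(y)}\ \sum_{t\in J(y)}\beta_tA_t(y).$$

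The *Cottle constraint qualification* (CCQ) requires a vector $u$ with $\langle\zeta,u\rangle>0$ for all $\zeta\in\Omega$. The *perfect property* (PP) requires $\partial\varphi(\hat x)\subseteq conv(\Omega)$, where $\varphi(x):=\inf_{y\in Y(x)}g(x,y)$ on $\mathbb R^n$. The upper semicontinuity also included in PP in [10] is automatic for finite convex functions.

Finally, put

$$Q:=conv\Big(\bigcup_{i=1}^p\partial f_i(\hat x)\Big),\qquad K:=\mathbb R_+Q,\qquad D:=\{u\mid\langle q,u\rangle<0,\ \forall q\in Q\}.$$

If $D\ne\emptyset$, then $K$ is closed and equals $\{a\mid\langle a,u\rangle\le0,\ \forall u\in D\}$.

**Definition 3.1.** The *profile* of $(P)$ at $\hat x$ consists of the sets $\partial f_i(\hat x)$ and, for each $t\in T^*$, the graphs of $A_t$ and $B_t$ over $\{y\in Y_0\mid t\in J(y)\}$.

- A profile is *admissible* if it is the profile of some problem of the same format at a weakly efficient solution.
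- A *rule* is a first-order sentence whose named sets are those of the profile.
- A rule is *valid* if it holds at every weakly efficient solution satisfying CCQ.
- A valid rule is *strongest* if it implies every valid rule at all feasible points satisfying CCQ.

The FJ, KKT and strong KKT conditions of [10] are rules, because Carathéodory's theorem bounds the number of indices they need. The Cottle-type qualifications are rules as well. A general rule may be nonlinear in its multipliers and may have any number of quantifier alternations.

**Definition 3.2.** Condition $(R_k)$ holds at $\hat x$ if either $D=\emptyset$, or $Y_0\neq\emptyset$ and the following is true. For all $y\in Y_0$ and $u_1,\dots,u_k\in D$, there are $v_1,\dots,v_k\in\mathbb R^m$ such that, for every $t\in J(y)$, the set

$$\{(a,b)\in A_t(y)\times B_t(y)\mid\langle a,u_j\rangle+\langle b,v_j\rangle\le0,\ j=1,\dots,k\}$$

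is a coupling of $A_t(y)$ and $B_t(y)$.

Each $(R_k)$ is a rule, and $(R_{k+1})$ implies $(R_k)$. Implication (1) below is a version of the classical inclusion-type condition of difference-of-convex and reverse convex programming; compare [5].

**Lemma 3.3.** *If $\hat x$ is weakly efficient, then every $(R_k)$ holds. If moreover $D\ne\emptyset$ and $y\in Y_0$, then*

$$(a,0)\in conv\Big(\bigcup_{t\in J(y)}\partial h_t(\hat x,y)\Big)\ \Longrightarrow\ a\in K.\tag{1}$$

*Proof.* Let $u\in D$. For small $\varepsilon>0$, the point $x_\varepsilon:=\hat x+\varepsilon u$ improves all objectives. Hence there is $y_\varepsilon\in Y(x_\varepsilon)$ with $g(x_\varepsilon,y_\varepsilon)<0$. By uniform boundedness, $y_\varepsilon$ has a cluster point as $\varepsilon\to0$, and this point lies in $Y_0$. Thus $Y_0\ne\emptyset$.

Now fix one such $\varepsilon$ and any $y\in Y_0$, and put $v:=(y_\varepsilon-y)/\varepsilon$. For $t\in J(y)$ and $(a,b)\in\partial h_t(\hat x,y)$,

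$$\langle a,u\rangle+\langle b,v\rangle\le h_t(x_\varepsilon,y_\varepsilon)/\varepsilon\le0.$$

This proves (1). Since $\partial h_t(\hat x,y)$ is a coupling, applying it to each $u_j$ proves $(R_k)$. ■

**Remark 3.4.** Suppose that $(R_1)$ holds and $D\neq\emptyset$. Take $y\in Y_0$, $\beta\in F(y)$ and $b_t\in B_t(y)$ with $\sum\beta_tb_t=0$. For each $u\in D$, condition $(R_1)$ provides $a_t\in A_t(y)$ with $\langle\sum\beta_ta_t,u\rangle\le0$. By separation,

$$0\in conv\Big((-Q)\cup\sum_t\beta_tA_t(y)\Big).$$

If $D=\emptyset$, then $0\in Q$. So $(R_1)$ implies, without PP, the conclusion of [10, Lemma 3.4], from which the three multiplier theorems of that paper are derived.

The next lemma changes a joint subdifferential without changing the profile.

**Lemma 3.5.** *Let $\psi:\mathbb R^n\times\mathbb R^m\to\mathbb R$ be convex. Suppose that $\psi(0,\cdot)=0$ on a compact convex set $Z$ with $0\in ri\,Z$, and let $\mathbb B\supseteq Z$ be a closed ball. For every coupling $G$ of $A:=\partial_x\psi(0,0)$ and $B:=\partial_y\psi(0,0)$, there is a finite convex function $\tilde\psi$ such that*

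$$\partial\tilde\psi(0,0)=G,\qquad\tilde\psi(0,\cdot)=\psi(0,\cdot)\ \text{on }\mathbb B,\qquad\partial_x\tilde\psi(0,\cdot)=\partial_x\psi(0,\cdot)\ \text{on }Z.$$

*Proof.* If $w,y\in Z$ and $(a,b)\in\partial\psi(0,w)$, then

$$\langle b,y-w\rangle\le0,\quad\text{and equality implies }(a,b)\in\partial\psi(0,y).\tag{2}$$

For $w=0$ equality always holds, since $0\in ri\,Z$. Hence $B$ is orthogonal to $Z$, and $A\subseteq\partial_x\psi(0,y)$ for $y\in Z$. Taking $y=0$ in (2) gives $\langle b,w\rangle\ge0$, with $a\in A$ in case of equality.

Let $\tilde\psi$ be the maximum of two compact families of affine functions. The first consists of

$$\langle a',x\rangle+\psi(0,w)+\langle b,y-w\rangle,$$

where $w\in\mathbb B$, $b\in\partial_y\psi(0,w)$ and $(a',\pi_B(b))\in G$. The second consists of

$$\langle a,x\rangle+(1-\theta)\langle b',y\rangle+\theta\langle b,y-w\rangle,$$

where $w\in Z$, $(a,b)\in\partial\psi(0,w)$, $(\pi_A(a),b')\in G$ and $\theta:=\min\{1,\langle b,w\rangle\}$. At $x=0$ all these functions are minorants of $\psi(0,\cdot)$, and the first family attains $\psi(0,\cdot)$ on $\mathbb B$. This proves the second assertion.

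A member of the first family that is active at the origin has $b\in B$, so its gradient lies in $G$. Every point of $G$ arises in this way with $w=0$. A member of the second family that is active at the origin has $\theta=0$ and $a\in A$, so its gradient $(a,b')$ also lies in $G$. Thus $\partial\tilde\psi(0,0)=G$.

Now let $y\in Z$. The $x$-gradients of the first family lie in $A\subseteq\partial_x\psi(0,y)$. A member of the second family has the value $\theta\langle b,y-w\rangle$ at $(0,y)$. If it is active, then either $\theta=0$ and $a\in A$, or equality holds in (2). In both cases $a\in\partial_x\psi(0,y)$. Every element of $\partial_x\psi(0,y)$ arises with $w=y$. The maximum rule gives the last assertion. ■

**Theorem 3.6** (Exactness Under CCQ)**.** *Suppose that CCQ holds at $\hat x\in S$. The profile at $\hat x$ is admissible if and only if $(R_k)$ holds for every $k$.*

*Proof.* Necessity is Lemma 3.3. For sufficiency we may assume $D\ne\emptyset$, since otherwise $\hat x$ is already weakly efficient. After translations, $\hat x=0$ and $0\in ri\,Y_0$. Write $J,A_t,B_t$ for $J(0),A_t(0),B_t(0)$.

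*Step 1: choosing couplings.* The set $\mathcal B:=conv(\bigcup_{t\in J}B_t)$ contains $0$. Let $\Phi$ be its face with $0\in ri\,\Phi$, and let $L$ be the linear span of $\Phi$. Choose a dense sequence $(u_j)$ in $D$, and let $v_1^k,\dots,v_k^k$ be given by $(R_k)$ for $y=0$ and $u_1,\dots,u_k$.

If $M$ bounds the sets $A_t$, then $\langle b,v_j^k\rangle\le M|u_j|$ for all $b\in\mathcal B$. Since $\Phi$ is a neighborhood of $0$ in $L$, the vectors $\pi_L(v_j^k)$ are bounded for each fixed $j$. Along a diagonal subsequence they converge to vectors $v_j$. Define the closed convex set

$$W:=\{(a,b)\in\mathbb R^n\times\Phi\mid\langle a,u_j\rangle+\langle b,v_j\rangle\le0,\ \forall j\}.$$

Passing to cluster points in $(R_k)$ gives two facts:

- each $b\in B_t\cap\Phi$ has some $a\in A_t$ with $(a,b)\in W$;
- if $B_t\subseteq\Phi$, each $a\in A_t$ has some $b\in B_t$ with $(a,b)\in W$.

If $B_t\cap\Phi=\emptyset$, let $C_t:=A_t\times B_t$. Otherwise let

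$$C_t:=\{(a,b)\in A_t\times B_t\mid(a,\pi_{B_t\cap\Phi}(b))\in W\},$$

and, when $B_t\not\subseteq\Phi$, adjoin $A_t\times\{b^*\}$ for one point $b^*\in B_t\setminus\Phi$. In all cases $C_t$ is compact and projects onto both factors, and its points with $b\in\Phi$ lie in $W$. So $G_t:=conv(C_t)$ is a coupling. We claim that

$$(a,0)\in conv\Big(\bigcup_{t\in J}G_t\Big)\ \Longrightarrow\ a\in K\setminus\{0\}.\tag{3}$$

Write $(a,0)$ as a convex combination, with positive weights, of points of the sets $C_t$. Their second components lie in $\Phi$, because $\Phi$ is a face containing $0$. Hence $(a,0)\in W$, and the density of $(u_j)$ gives $a\in K$. Also $a\in\Omega$, so $a\neq0$ by CCQ.

*Step 2: changing the constraints.* Take a closed ball $\mathbb B$ with $Y(0)$ in its interior. For $t\in J$, the convex function $h_t(0,\cdot)$ attains its maximum over $Y_0$ at a relative interior point, so it vanishes on $Y_0$. Replace $h_t$ by the function $\tilde h_t$ of Lemma 3.5, with $Z=Y_0$ and $G=G_t$. For $t\notin J$, put $\tilde h_t:=h_t$.

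The new index set $\tilde Y(0)$ is convex and meets $\mathbb B$ exactly in $Y(0)$, so it equals $Y(0)$. Therefore $0$ stays feasible and the profile is unchanged. The graph of $\tilde Y$ is closed and convex. It has no recession direction $(0,v)$ with $v\neq0$, because $\tilde Y(0)$ is nonempty and bounded. Thus $\tilde Y$ is locally bounded with closed graph, and hence uniformly bounded.

*Step 3: changing the objectives.* We use the min–max function familiar from GSIP theory [14],

$$\sigma(x):=\min_{y\in\mathbb B}\max_{t\in T^*}\tilde h_t(x,y).$$

It is finite and convex, $\sigma(0)=0$, and every $x$ with $\sigma(x)<0$ is infeasible. If $a\in\partial\sigma(0)$, then $(a,0)$ is a subgradient of $\max_t\tilde h_t$ at the origin. By (3), the compact set $\partial\sigma(0)$ lies in $K\setminus\{0\}$. So there is $\kappa>0$ such that each of its points has the form $\lambda q$ with $q\in Q$ and $\lambda\ge\kappa$. Put

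$$\omega(s):=\max_{|u|\le1}\big(\sigma(su)-s\,\sigma'(0;u)\big),\qquad s\ge0.$$

This function is convex, nonnegative and zero at $0$, hence nondecreasing. Dini's theorem gives $\omega(s)=o(s)$. Consequently $\tilde f_i(x):=f_i(x)+\omega(|x|)/\kappa$ is convex, and $\partial\tilde f_i(0)=\partial f_i(0)$.

Suppose that $\tilde f_i(x)<\tilde f_i(0)$ for all $i$. Then $\langle q,x\rangle<-\omega(|x|)/\kappa\le0$ for all $q\in Q$. Hence $\sigma'(0;x)<-\omega(|x|)$, and

$$\sigma(x)\le\sigma'(0;x)+\omega(|x|)<0.$$

So $x$ is infeasible, and $0$ is weakly efficient for the new problem. ■

**Corollary 3.7** (Strongest Rule for $n\le2$)**.** *If $n\le2$, a profile satisfying CCQ is admissible if and only if it satisfies $(R_n)$. In particular, $(R_n)$ is a strongest rule.*

*Proof.* If $D\ne\emptyset$, it lies in an open half-space. Since $n\le 2$, any $u_1,\dots,u_k\in D$ are nonnegative combinations of at most $n$ of them. Apply $(R_n)$ to these, and define the remaining $v_j$ by the same combinations. This proves $(R_k)$, and Theorem 3.6 applies. ■

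**Remark 3.8.** Step 3 alone shows that, under CCQ, if (1) holds at one active index, then $\hat x$ can be made weakly efficient without changing the constraints or the sets $\partial f_i(\hat x)$. With *joint* subdifferentials, a strongest condition therefore exists in every dimension. The obstructions in the next section come from the use of partial subdifferentials.

## 4 Lower Bounds

We first show that no rule can test whether a long product equals one.

**Lemma 4.1.** *For every rule $\Psi$ there is $N_0$ with the following property. Let $N\ge N_0$, and let $U\subseteq\mathbb R_{++}^N$ be an open box containing $\mathbf 1=(1,\dots,1)$. Let $\Pi_r$, $r\in U$, be profiles whose sets are convex hulls of fixed finite, possibly empty, lists of points depending on $r$. Suppose that each coordinate of each listed point is a rational function of at most one $r_j$, without poles in $U$. If $\Psi$ holds for all $r$ in*

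$$H:=\{r\in U\mid r_1r_2\cdots r_N=1\},$$

*then it also holds for some $r\in U\setminus H$.*

*Proof.* By Carathéodory's theorem, membership in a convex hull is expressed by a first-order formula in the generating set. Thus $\Psi$ becomes a sentence about the finite lists, and this sentence does not depend on $N$. Apply Theorem 2.1, and let $d$ be the number of quantifiers in a prenex form of the result. Put $N_0:=d+2$.

Expand each quantifier into a conjunction or disjunction over the listed coordinates and the constants. Expand each membership into a Boolean combination of equations with listed coordinates. The truth of $\Psi$ is then determined by the signs of finitely many rational functions of $r$, each involving at most $d+1<N$ variables. Discard those that vanish identically on $U$.

Deleting any one coordinate maps $H$ homeomorphically onto an open subset of $\mathbb R^{N-1}$. So the zero set of each remaining function is nowhere dense in $H$. Choose a point of $H$ where none of them vanishes. All signs are constant near it, so $\Psi$ holds on a neighborhood of it in $U$. ■

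Our examples have $m=1$. Let $E\subseteq\mathbb R^n\times\mathbb R$ be a finite set of *upper* points $(a,c)$ and *lower* points $(a',-c')$, where $c,c'>0$ and both kinds occur. The *crossing* of an upper and a lower point is

$$\frac{c'a+ca'}{c+c'},$$

which is where their segment meets $\mathbb R^n\times\{0\}$. The next lemma is one step of Fourier–Motzkin elimination.

**Lemma 4.2.** *For $u\in\mathbb R^n$, let $v(u)$ be the maximum of $\langle a',u\rangle/c'$ over the lower points. Then $\langle a',u\rangle-c'v(u)\le0$ at all lower points. If $\langle\cdot,u\rangle$ is nonpositive (resp. negative) at all crossings, then $\langle a,u\rangle+c\,v(u)$ is nonpositive (resp. negative) at all upper points.*

*Proof.* The first claim is immediate. For a lower point attaining the maximum, $\langle a,u\rangle+c\,v(u)=\langle c'a+ca',u\rangle/c'$. ■

**Theorem 4.3** (No Strongest Rule for $n\ge3$)**.** *Let $n\ge3$ and $m,p,|T|\ge1$, and let $\Psi$ be a valid rule. For every sufficiently large even $N$, there is a problem $(P)$ with a feasible point at which CCQ, $\Psi$ and $(R_{N-1})$ hold, but $(R_N)$ fails. At this point $Y_0$ is a singleton and the lower-level problem satisfies Slater's condition. If $m=1$, the data are piecewise affine.*

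*Consequently, a strongest rule exists if and only if $n\le2$.*

*Proof.* First let $n=3$ and $m=p=|T|=1$. We build profiles whose admissibility is a product relation of Ceva type. Let $N\ge6$ be even, take indices modulo $N$, and for $r\in\mathbb R_{++}^N$ put

$$e:=(0,0,1),\qquad z_j:=\Big(\cos\frac{2\pi j}N,\sin\frac{2\pi j}N,1\Big),\qquad q_j:=\frac{z_j+r_jz_{j+1}}{1+r_j}.$$

The polygon $Q_r:=conv\{q_1,\dots,q_N\}$ has one vertex on each edge of a regular $N$-gon. For $b\in(\frac12,2)^N$, define

$$\begin{aligned}
f(x)&:=\max\Big\{\max_j\langle q_j,x\rangle,\ 2\|x\|_1-1\Big\},\\
g(x,y)&:=\max\Big\{\max_{j\text{ even}}\big(\langle z_j,x\rangle+b_jy\big),\ x_3+\tfrac y2,\ x_3+2y\Big\},\\
h_1(x,y)&:=\max\Big\{\max_{j\text{ odd}}\big(\langle z_j,x\rangle-b_jy\big),\ x_3-\tfrac y2,\ x_3-2y,\ |y|-1\Big\}.
\end{aligned}$$

Then $Y(x)\subseteq[-1,1]$, $Y(0)=[0,1]$ and $h_1(0,\frac12)<0$. The point $\hat x=0$ is feasible, with $Y_0=\{0\}$, $\partial f(0)=Q_r$, and

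$$\begin{aligned}
A_0(0)&=conv\{z_j\mid j\text{ even}\},&B_0(0)&=[\tfrac12,2],\\
A_1(0)&=conv\{z_j\mid j\text{ odd}\},&B_1(0)&=[-2,-\tfrac12].
\end{aligned}$$

Thus the profile $\Pi_r$ does not depend on $b$. Every point of $\Omega$ has third coordinate $1$, so CCQ holds.

Let $E_b$ consist of the points $(z_j,(-1)^jb_j)$, $(e,\pm\frac12)$ and $(e,\pm2)$. The convex hulls of its upper and lower points are $\partial g(0,0)$ and $\partial h_1(0,0)$. The crossing that belongs to two adjacent vertices is

$$\frac{z_j+(b_j/b_{j+1})\,z_{j+1}}{1+b_j/b_{j+1}}.\tag{4}$$

For $b=\mathbf 1$, every other crossing is at distance at most $\max\{\cos(3\pi/N),\frac23\}$ from $e$. This is less than the inradius $\cos^2(\pi/N)$ of $Q_{\mathbf 1}$. By continuity, there is an open box $U$ around $\mathbf 1$ with the following property. If $r\in U$ and each $b_j$ is a product of at most $N$ factors $r_i^{\pm1}$, then $b\in(\frac12,2)^N$ and all crossings other than (4) lie in $Q_r$.

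We also note that, for any $u$, the indices $j$ with $\langle z_j,u\rangle>0$ are cyclically consecutive.

*Claim 1: if $r\in H$, then $\Pi_r$ is admissible.* Choose $b_1=1$ and $b_{j+1}=b_j/r_j$. This is consistent around the cycle because $\prod r_j=1$. The crossing (4) equals $q_j$, so all crossings lie in $Q_r$. If $f(x)<0=f(0)$, then $\langle\cdot,x\rangle<0$ on $Q_r$ and $|v(x)|\le2\|x\|_1<1$. Lemma 4.2 gives $v(x)\in Y(x)$ and $g(x,v(x))<0$. Hence $0$ is weakly efficient.

*Claim 2: if $\Pi_r$ satisfies $(R_N)$, then $\prod r_j=1$.* Three consecutive $z_j$ are linearly independent, so we can define $w_j$ by

$$\langle z_{j-1},w_j\rangle=-r_{j-1},\qquad\langle z_j,w_j\rangle=1,\qquad\langle z_{j+1},w_j\rangle=-1/r_j.$$

Then $\langle z_i,w_j\rangle\le0$ for all $i\neq j$, and $\langle q_{j-1},w_j\rangle=\langle q_j,w_j\rangle=0$. Therefore $u_j:=w_j-\varepsilon e\in D$ for each $\varepsilon>0$. Condition $(R_N)$ gives numbers $v_j$ and $c_i\in[\frac12,2]$ such that

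$$\langle z_i,u_j\rangle+(-1)^ic_iv_j\le0\qquad\text{for all }i,j.$$

Eliminating $v_j$ yields $\langle c_{i+1}z_i+c_iz_{i+1},u_j\rangle\le0$. Let $\varepsilon\to0$ along a sequence for which all $c_i$ converge. The choices $j=i$ and $j=i+1$ then give

$$c_{i+1}-c_i/r_i\le0,\qquad c_i-r_ic_{i+1}\le0.$$

So $r_i=c_i/c_{i+1}$ for all $i$, and the product is $1$.

*Claim 3: $\Pi_r$ satisfies $(R_{N-1})$ for all $r\in U$.* If $u\in D$ and $\langle z_j,u\rangle>0$, then $\langle z_{j\pm1},u\rangle<0$. So each $u\in D$ is positive on at most one $z_j$. Given $u_1,\dots,u_{N-1}\in D$, there is therefore an index $l$ with $\langle z_l,u_i\rangle\le0$ for all $i$. Put

$$b_{l+1}:=1,\qquad b_{j+1}:=b_j/r_j\quad(j=l+1,\dots,l+N-2),\qquad b_l:=\min\{b_{l-1}/r_{l-1},\ r_l\}.$$

For $j\neq l-1,l$, the crossing (4) equals $q_j$. For $j=l-1$ it lies in $[q_{l-1},z_l]$, and for $j=l$ it lies in $[z_l,q_l]$. So all crossings lie in $conv(Q_r\cup\{z_l\})$, on which every $u_i$ is nonpositive. By Lemma 4.2, the inequalities of Definition 3.2 hold on $E_b$ with $v_i:=v(u_i)$. They then hold on the couplings $\partial g(0,0)$ and $\partial h_1(0,0)$, which proves the claim.

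By Claim 1, $\Psi$ holds on $H$. For large $N$, Lemma 4.1 gives $r\in U\setminus H$ at which $\Psi$ holds. By Claims 2 and 3, $(R_{N-1})$ holds there and $(R_N)$ fails.

For a general format, use the same functions of $x_1,x_2,x_3$ and $y_1$. Add $y_2^2+\dots+y_m^2$ to $g$, and replace $|y|-1$ by $\|y\|_\infty-1$. Take all objectives equal to $f$, and all further $h_t$ equal to $-1$. This only pads the profile with zero coordinates, repeated sets and empty sets, so the argument is unchanged.

Since $(R_N)$ is valid, no rule is strongest for $n\ge3$. Corollary 3.7 covers $n\le2$. ■

Theorem 4.3 does not exclude a best condition given by an efficient algorithm, or a best rule for problems that satisfy PP. We now address both possibilities.

Let $\mathcal C$ be the class of problems with $n=6$, $m=p=|T|=1$, $h_1(x,y)=|y|-1$ and piecewise affine $f,g$, for which $\hat x=0$ is feasible, $Y_0=\{0\}$, and CCQ and PP hold. These are ordinary semi-infinite problems. As $p=1$, the Cottle data qualification of [10] coincides with CCQ.

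**Theorem 4.4** (Lower Bounds for a Constant Index Set)**.**

*(a) It is NP-hard to decide whether the profile of a problem in $\mathcal C$ is admissible, when its sets are given as convex hulls of rational points.*

*(b) Every rule that holds for all problems in $\mathcal C$ for which $0$ is weakly efficient also holds for some problem in $\mathcal C$ whose profile is not admissible.*

*Proof.* We use the neighborliness of cyclic polytopes [3]. For nodes $i=1,\dots,M$, let

$$z_i:=(i,i^2,i^3,i^4,\tau_i,1),\qquad\tau_1=1,\quad\tau_2=-1,\quad\tau_i=0\ \ (i\ge3).$$

For $i<j$, let $\Delta_{ij}\subseteq\mathbb R_{++}$ be a compact, possibly empty, interval. We require $\Delta_{12}=\{1\}$ and $\Delta_{1j},\Delta_{2j}\subseteq[3,6]$ for $j\ge3$. Define the polytope

$$Q:=conv\Big\{\frac{z_i+\rho z_j}{1+\rho}\ \Big|\ i<j,\ \rho\in\Delta_{ij}\Big\}.$$

The endpoints of the intervals suffice to generate it, and $|q_5|\le\frac14$ for all $q\in Q$. For each $i<j$, some linear functional takes the value $(l-i)^2(l-j)^2$ at every $z_l$. Hence

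$$Q\cap[z_i,z_j]=\Big\{\frac{z_i+\rho z_j}{1+\rho}\ \Big|\ \rho\in\Delta_{ij}\Big\}.\tag{5}$$

In particular, no $z_i$ lies in $Q$. For $c\in[-6,6]^M$ with $c_1=6$ and $c_2=-6$, put

$$f(x):=\max\Big\{\max_{q\in Q}\langle q,x\rangle,\ \max_i|\langle z_i,x\rangle|-1\Big\},\qquad g(x,y):=\max_i\big(\langle z_i,x\rangle+c_iy\big).$$

The profile at $0$ is independent of $c$:

$$Y_0=\{0\},\qquad\partial f(0)=Q,\qquad A_0(0)=\Omega=conv\{z_1,\dots,z_M\},\qquad B_0(0)=[-6,6].$$

The sixth coordinate shows that CCQ holds. Since $\varphi\le g(\cdot,0)$ with equality at $0$, PP holds too. So the problem belongs to $\mathcal C$.

We claim that the profile is admissible if and only if there are nonzero reals $c_1,\dots,c_M$ such that

$$c_1c_2<0,\qquad|c_i/c_j|\in\Delta_{ij}\quad\text{whenever }i<j\text{ and }c_ic_j<0.\tag{6}$$

Suppose that (6) holds, and scale so that $c_1=6$. Then $c_2=-6$ and $1\le|c_j|\le2$ for $j\ge3$. All crossings of the points $(z_i,c_i)$ lie in $Q$. If $f(x)<0$, then $|v(x)|<1$, and Lemma 4.2 gives $g(x,y)<0$ for $y$ slightly larger than $v(x)$. Thus $0$ is weakly efficient for this member of $\mathcal C$.

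Conversely, suppose that the profile is admissible. By (1) and the sixth coordinate, there is a coupling $G$ of $A_0(0)$ and $[-6,6]$ such that $(a,0)\in G$ implies $a\in Q$. Choose $(z_i,c_i)\in G$. By (5), each $c_i$ is nonzero and the ratio conditions in (6) hold.

Assume that $c_1,c_2>0$. Take $(a,-6)\in G$ and $i\in\{1,2\}$ with $\tau_ia_5\ge0$. The crossing $(6z_i+c_ia)/(6+c_i)$ lies in $Q$, but its fifth coordinate has modulus at least $\frac12$. This is a contradiction. The case $c_1,c_2<0$ is symmetric, so the claim follows.

From now on normalize $c_1=6$. Unless stated otherwise, take $\Delta_{1j}=\Delta_{2j}=[3,6]$ for $j\geq3$, and $\Delta_{ij}=[\frac12,2]$ for $3\le i<j$. These defaults say exactly that $1\le|c_j|\le2$ for $j\ge3$. To *tie* two nodes means to make their interval empty, which forces equal signs.

(a) Call node $i$ true if $c_i>0$, so that nodes $1$ and $2$ represent the constants true and false. Given nodes $\alpha,\beta,\gamma$ with $\alpha,\gamma\ge3$, add new nodes $\alpha'<\beta'<\gamma'$ tied to them respectively, and set

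$$\Delta_{1\alpha'}=\Delta_{2\alpha'}=\{6\},\qquad\Delta_{1\gamma'}=\Delta_{2\gamma'}=\{3\},\qquad\Delta_{\alpha'\beta'}=\Delta_{\beta'\gamma'}=\{1\}.$$

Then $|c_{\alpha'}|=1$ and $|c_{\gamma'}|=2$. A value of $|c_{\beta'}|$ can be chosen exactly when the sign of $c_{\beta'}$ does not differ from both other signs. So the new nodes impose precisely the constraint $\beta\in\{\alpha,\gamma\}$ on truth values.

Given a 3SAT formula, create a node for each literal. For each complementary pair $\ell,\bar\ell$, impose $\text{true}\in\{\ell,\bar\ell\}$ and $\text{false}\in\{\ell,\bar\ell\}$. For each clause $\ell_1\vee\ell_2\vee\ell_3$, create a node $w$ and impose $w\in\{\ell_1,\ell_2\}$ and $\text{true}\in\{w,\ell_3\}$. Then (6) is solvable if and only if the formula is satisfiable. The profile is computable in polynomial time.

(b) Let $N\ge4$ be even and $M=N+2$. Tie the nodes $3,\dots,N+2$ alternately to nodes $1$ and $2$. Set $\Delta_{j+2,j+3}=\{r_j\}$ for $1\le j<N$, and $\Delta_{3,N+2}=\{1/r_N\}$. Then (6) forces $\prod r_j=1$. Conversely, if this product is $1$ and $r$ is close to $\mathbf 1$, the choice $|c_3|=\frac32$ extends to a solution of (6). The rule therefore holds on $H$ for a small box $U$, and Lemma 4.1 completes the proof. ■

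We do not know the least dimension for which Theorem 4.4 holds. Our last example shows the kind of information that the hierarchy extracts and the KKT condition misses.

**Example 4.5.** Let $\nu$ and $\mu$ be norms on $\mathbb R^{n-1}$ and $\mathbb R^m$. Write $x=(x',x_n)$, and take

$$f(x)=\max\{x_n,\nu(x')-1\},\qquad g(x,y)=x_n+\nu(x')+\mu(y),\qquad h_1(x,y)=\mu(y)-1.$$

At $\hat x=0$ we have $Y_0=\{0\}$, $A_0(0)=\partial\nu(0)\times\{1\}$ and $B_0(0)=\partial\mu(0)$. Both CCQ and the KKT condition $\nabla f(0)\in A_0(0)$ hold for all choices of the norms. However, *the profile is admissible if and only if there is a linear map $\Lambda$ with $\mu(\Lambda x')=\nu(x')$ for all $x'$.*

Indeed, given $\Lambda$, replace $g$ by $x_n+\mu(y-\Lambda x')$. The profile is unchanged, and the index $y=\Lambda x'$ shows that every $x$ with $f(x)<0$ is infeasible.

Conversely, if the profile is admissible, then (1) gives a coupling $G$ of $\partial\nu(0)$ and $\partial\mu(0)$ such that $(a,0)\in G$ implies $a=0$. For $(a,b)\in G$, choose $(a',-b)\in G$. Averaging gives $a'=-a$, so $G=-G$. Hence $\mathbb R_+G$ is a subspace of the form $\{(\Lambda^{\top}b,b)\mid b\in\mathbb R^m\}$, and $\Lambda^\top\partial\mu(0)=\partial\nu(0)$. Taking support functions gives $\mu\circ\Lambda=\nu$.

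For instance, let $\nu$ be the $\ell_1$-norm on $\mathbb R^2$ and let $\mu$ be Euclidean. The parallelogram law excludes such a map $\Lambda$ for every $m$. So a point with this profile satisfies the KKT condition but is never weakly efficient.
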